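\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\RQ}{\textsc{RedQueen}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{When to Post in an Algorithmic Feed:\\ A Sharp Trade-Off Between Effort and Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Whether a user of a social network is seen depends on when she posts and on the algorithm that sorts her followers' feeds. The optimal posting rule \RQ{} was derived for one algorithm, reverse chronological order, and one loss, the squared rank. What can be achieved under other algorithms and other losses?

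In this paper, we study rankings in which the scores of the stories are independent, identically distributed random functions of their age, of arbitrary shape. For every posting policy, we bound the whole distribution of the user's expected rank in terms of the distribution of her posting intensity. The bound is the same for all such rankings. For bounded intensities it is attained, in the long run, by chronological feeds and by all feeds that sort by quality times an exponential decay. For a quadratic intensity cost and any nondecreasing loss of the expected rank, the least long-run cost over all rankings is the ground state energy of a Schr\"odinger operator, and \RQ{} is the harmonic oscillator. For the quadratic loss, the optimal cost of every such ranking is between $1$ and $\sqrt2$ times the chronological one. Both constants are sharp, and we characterize the rankings that attain $1$. Finally, we treat the observed rank. The quadratic bound and the optimality of \RQ{} under exponential decay persist, with vanishing relative error, in busy stationary Hawkes feeds. An exact analogue of the bound holds for Poisson feeds reshuffled by i.i.d.\ permutations.
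\end{abstract}

\section{Introduction}

A user who wants to be read must keep a story near the top of her followers' feeds, and this requires posting again and again. Zarezade et al.~\cite{redqueen,steering} cast this \emph{when-to-post} problem as the control of a posting intensity $u(t)$. For a reverse chronological feed and the running cost $\frac12 sr^2+\frac12 qu^2$, where $r$ is the rank of her latest story, they obtained the rule $u=\sqrt{s/q}\,r$, which they named \RQ. Among the questions they left open are feeds sorted by an algorithm, where they expected that the ranking mechanism would have to be known, and losses with a direct meaning, such as falling out of the top $k$.

The first question is poorly suited to dynamic programming. Once stories can overtake each other, any old story may become the user's best one, so the state is her entire posting history. We instead compare all rankings at once. We let the score of a story be an arbitrary random function of its age, which may reflect its quality, a decay, or the likes it collects. The main assumption is that these functions are i.i.d.\ across stories, whoever the author. We measure visibility by the \emph{expected rank} $R$, the mean number of competing stories that outscore the user's best score, and prove the following.
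\begin{itemize}
\item The distribution of $u$ imposes a lower bound on the distribution of $R$ that does not depend on the ranking. For bounded intensities, a single policy attains it in the long run under every \emph{exponential ranking}, that is, under every ranking by quality times $e^{-\omega\cdot\text{age}}$ (Theorem~\ref{thm:frontier}). Chronological order is the case of constant quality.
\item With a quadratic intensity cost, we solve the long-run problem under exponential rankings for every nondecreasing loss of $R$, and no other ranking admits a lower cost (Theorem~\ref{thm:ground}). In particular, if competing stories arrive at rate $\gamma$, the long-run mean squares of any policy, when finite, obey the uncertainty principle
\begin{equation}\label{eq:uncertainty}
\overline{u^2}\cdot\overline{R^2}\ \ge\ \gamma^2 .
\end{equation}
\item For the quadratic loss, the choice of ranking changes the optimal cost by a factor of at most $\sqrt2$, and this is sharp. The rankings that match chronological order are exactly the exponential ones, up to a display lag (Theorem~\ref{thm:range}).
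\item For the observed rank, \RQ{} as published is asymptotically optimal under every exponential ranking of a busy stationary Hawkes feed (Theorem~\ref{thm:hawkes}). For Poisson feeds that are reshuffled by i.i.d.\ permutations, a discrete version of our bound holds exactly, and \RQ{} attains it whenever stories are inserted at i.i.d.\ positions (Theorem~\ref{thm:discrete}).
\end{itemize}
Two technical ideas underlie these results.
\begin{itemize}
\item[I.] We fix the time at which the feed is read and reveal the user's stories in order of posting. Her intensity helps most when it is high on those histories in which she is not yet visible. This gives a scalar differential inequality, whatever the dimension of the state.
\item[II.] Under an exponential ranking, the user's own stories overtake her best story with the same probability as competing stories do. This probability cancels, and the distribution of quality drops out of the problem.
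\end{itemize}

\subsection{Related Work}

Three lines of research bear on our results: posting strategies, control of reset processes, and rearrangement inequalities.

The when-to-post problem was studied empirically in~\cite{spasojevic} and through convex optimization of open-loop intensities in~\cite{karimi}. Our starting point is the feedback formulation of~\cite{redqueen,steering}. Upadhyay et al.~\cite{upadhyay} address general environments and rewards with a policy gradient method. That method applies broadly, but it gives no lower bound against which a learned policy can be certified. We are not aware of an earlier sharp bound that covers a general class of rankings.

In a chronological feed, each post resets a clock. Nondecreasing penalties of such a clock are studied in the age of information literature~\cite{sun}, and quadratic costs of a resetting rate appear in~\cite{debruyne}. In this special case, the mean squared intensity is the Fisher information of the stationary law of the clock, and the substitution that turns Fisher information into a Dirichlet energy is classical~\cite{huber}. In our setting a post need not reset anything. The cancellation in II resembles the insensitivity of symmetric queues~\cite{kelly}, and the insertion rankings of Section~\ref{sec:discrete} are a version of the repeated insertion model~\cite{doignon}.

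The closest precursor of I that we know is the comparison of spaced and contiguous seeds in sequence alignment~\cite{keich,buhler}, which shows that a contiguous pattern is the easiest one for an i.i.d.\ sequence to avoid. Rearrangement inequalities for Poisson fields of traps appear in~\cite{drewitz}. These works concern uncontrolled processes, whereas our points are placed by an arbitrary adapted intensity. Bounding a distribution function through a differential inequality follows the pattern of Talenti's comparison theorem~\cite{talenti}.

\section{Preliminaries}

In this section, we fix notation for posting processes and time averages, and then define the rankings we study.

\subsection{Marked Temporal Point Processes}

The user, or \emph{broadcaster}, posts at times $0<t_1<t_2<\cdots$, and story $i$ carries a mark $\xi_i$ with law $\mathsf P$. She has a predictable intensity $u(t)$ with respect to a filtration $(\mathcal F_t)$, with $\EE\int_0^Tu\,dt<\infty$ for all $T$, and each mark is drawn afresh. Formally~\cite{bremaud}, for every nonnegative predictable $H$,
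\begin{equation}\label{eq:comp}
\EE\sum_i H(t_i,\xi_i)=\EE\int_0^\infty\!\!\int H(t,\xi)\,u(t)\,\mathsf P(d\xi)\,dt .
\end{equation}
The filtration is otherwise arbitrary. In particular, she may know the marks of the stories she has already posted.

We write $\PP_T$ and $\EE_T$ for probability and expectation when, in addition, the time $t$ is uniform on $[0,T]$. Thus $\EE_T[u^2]=\frac1T\int_0^T\EE\,u(t)^2dt$. We denote the law of $u$ under $\PP_T$ by $\mu_T$.

For a law $\mu$ on $[0,\infty)$ with finite mean, let $\mu^\downarrow$ be the nonincreasing function on $(0,1]$ that has law $\mu$ under Lebesgue measure, and let $\Lambda_\mu(v)=\int_0^v\mu^\downarrow$. If $u$ has law $\mu$ and $0\le w\le1$, then
\begin{equation}\label{eq:bathtub}
\EE[uw]\le\Lambda_\mu(\EE w).
\end{equation}
Equality holds when $w$ is the indicator of an event on which $u$ is at least as large as it is elsewhere. If $\mu_n\to\mu$ weakly with bounded second moments, then $\Lambda_{\mu_n}\to\Lambda_\mu$ uniformly.

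\subsection{Representation of Algorithmic Feeds}

A \emph{ranking} consists of a mark law $\mathsf P$ and a measurable score $S(\xi,a)\in[-\infty,\infty)$ for a story of age $a\ge0$. The feed is sorted by current score. Scores may rise, fall and cross. We only require that
\[
n(z)=\int_0^\infty\mathsf P\big(S(\xi,a)>z\big)\,da
\]
be finite and continuous on $\mathbb R$ and tend to $\infty$ as $z\to-\infty$.

Competing stories arrive as a stationary process of rate $\gamma$, with i.i.d.\ marks of the same law. On average, $\gamma n(z)$ of them have a score above $z$. We call $X(a)=n(S(\xi,a))\in[0,\infty]$ the \emph{depth} of a story, so that $\gamma X(a)$ is its expected rank. Put
\[
p(a,k)=\mathsf P(X(a)\le k),\qquad m(a,k)=\int_a^\infty p(b,k)\,db .
\]
A continuous tail function maps its own measure to Lebesgue measure. Applied to $n$, this gives
\begin{equation}\label{eq:exposure}
m(0,k)=k\qquad\text{for all }k\ge0 .
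\end{equation}

\xhdr{Exponential rankings} Sorting by $Qe^{-\omega a}$, for a random quality $Q\geq 0$, is the same as using the score $-Z-a$ with $Z=-\omega^{-1}\log Q$. We allow any $Z\in(-\infty,\infty]$ with $\EE Z_-<\infty$ and $\PP(Z<\infty)>0$. Then
\[
X(a)=\Phi(Z+a),\qquad \Phi(y)=\EE(y-Z)_+ .
\]
Reverse chronological order is the case $Z=0$, in which $X(a)=a$.

\section{A User's Problem: When-to-post}\label{sec:user}

In this section, we define the broadcaster's visibility and derive two identities for it. We then find the trade-off between effort and visibility and use it to compute optimal intensities.

\subsection{Visibility and Its Dynamics}

Let $D_0(t)$ be the depth at time $t$ of the best story that the broadcaster posted up to time $0$. It may be any $\mathcal F_0$-measurable process that tends to $\infty$ in probability. Hence $h_T(k)=\PP_T(D_0>k)\to1$ for every $k$. For $v\le t$, put
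\[
D(v,t)=\min\Big\{D_0(t),\ \min_{0<t_i<v}X_i(t-t_i)\Big\},\qquad D(t)=D(t,t).
\]
Her expected rank is $R(t)=\gamma D(t)$. Under $\PP_T$, consider the event
\[
B(a,k)=\{t\le T-a,\ D(t,t+a)>k\}
\]
that none of her stories so far will be at depth at most $k$ after a further time $a$. The following identity holds for every ranking (proven in Appendix~\ref{app:scan}).

\begin{lemma}\label{lem:scan}
For $k\ge0$ and $T>0$, the function
\[
V(a)=h_T(k)-\int_a^\infty p(b,k)\,\EE_T\big[u\one_{B(b,k)}\big]\,db
\]
satisfies $\PP_T(B(a,k))\le V(a)\le\PP_T(B(a,k))+a/T$. In particular, $V(0)=\PP_T(D>k)$.
\end{lemma}

Under an exponential ranking, the \emph{standard start} is one story with $Z=0$ posted at time $0$. Then $D(t)=\Phi(Y(t))$, where $Y(t)=\min\{t,\min_{t_i<t}(Z_i+t-t_i)\}$. In the next identity, the law of $Z$ enters only through a boundary term (proven in Appendix~\ref{app:dynkin}).

\begin{lemma}\label{lem:dynkin}
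Consider an exponential ranking with the standard start. Let $w\ge0$ be measurable and locally bounded on $[0,\infty)$, and let $F(y)=\int_0^yw(\Phi(z))\,dz$. For every intensity,
\[
\EE_T\Big[w(D)-u\int_0^Dw\Big]=\frac{\EE F(Y(T))}{T}.
\]
Moreover, $\EE Y(T)_-/T\le L/T+\eta_L\,\EE_Tu$ for every $L>0$, where $\eta_L=\EE(Z_--L)_+\to0$ as $L\to\infty$.
\end{lemma}

\subsection{Problem Formulation}

A \emph{policy} is a choice of filtration, initial process $D_0$ and intensity $u$. A \emph{loss} is a nonconstant, nondecreasing, left-continuous function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0+)=0$. We extend it to $\infty$ by its limit. Given $q>0$, the broadcaster seeks to minimize
\[
\Ccal_T=\EE_T\Big[\ell(D)+\frac q2u^2\Big]
\]
as $T\to\infty$. The quadratic loss of the expected rank is $\ell(x)=\frac s2(\gamma x)^2$. We first answer a question that does not refer to any cost: given the law of $u$, how small can $D$ be?

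\subsection{The Trade-Off Between Effort and Rank}

For $h\in[0,1]$, let $G_\mu(x;h)$, $x\geq0$, solve
\[
G'=-\Lambda_\mu(G),\qquad G(0)=h .
\]
The solution is unique because $\Lambda_\mu$ is continuous and nondecreasing. It describes the trade-off exactly (proven in Appendix~\ref{app:frontier}).

\begin{theorem}\label{thm:frontier}
\emph{(i)} For every ranking, every policy, and all $T>0$ and $k\ge0$,
\[
\PP_T(D>k)\ \ge\ G_{\mu_T}\big(k;h_T(k)\big).
\]
Hence, if $\mu_T\to\mu$ weakly with bounded second moments, then $\liminf_T\PP_T(D>k)\ge G_\mu(k;1)$.

\emph{(ii)} Let $\mu\ne\delta_0$ have bounded support. Under every exponential ranking with the standard start, the intensity $u(t)=\mu^\downarrow\big(G_\mu(D(t);1)\big)$ satisfies $\mu_T\to\mu$ and $\PP_T(D>k)\to G_\mu(k;1)$ for all $k$.
\end{theorem}

Thus, in the long run, a bounded intensity under any ranking can be matched in a chronological feed by an intensity with the same distribution and a stochastically smaller expected rank. This comparison covers all losses and all costs of effort simultaneously.

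\xhdr{Remark} Part (i) uses Eq.~\ref{eq:exposure} only as an upper bound. Suppose that each post starts an independent cascade, as in a Hawkes network, which brings on average $b$ independently marked copies to the feed. Take the cascade as the mark and the least depth of a copy as $X$. A union bound gives $m(0,k)\le bk$, so (i) holds with $G_{\mu_T}(bk;h_T(k))$ on the right.

\subsection{Optimal Posting Intensities}

For a loss $\ell$, define
\[
\Ecal(\ell)=\min\Big\{\int_0^\infty\big(2q\psi'^2+\ell\psi^2\big)\,dx:\ \psi\in H^1(0,\infty),\ \int_0^\infty\psi^2dx=1\Big\}.
\]
We use a standard fact about Schr\"odinger operators~\cite[Chapter XIII]{reedsimon}. If this infimum is below $\ell(\infty)$, it is attained by a positive function $\psi$, the \emph{ground state}, which solves
\[
-2q\psi''+\ell\psi=\Ecal(\ell)\,\psi,\qquad\psi'(0)=0 .
\]
The condition always holds here. For bounded $\ell$, it suffices to test with a multiple of $e^{-\varepsilon x}$ for small $\varepsilon$. We rescale the ground state so that $\psi(0)=1$. It determines the optimal intensity (proven in Appendix~\ref{app:ground}).

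\begin{theorem}\label{thm:ground}
For every loss, every ranking and every policy, $\liminf_T\Ccal_T\ge\Ecal(\ell)$. Under every exponential ranking with the standard start, the intensity
\[
u^*(t)=\theta(D(t)),\qquad\theta=-2\psi'/\psi,
\]
satisfies $\Ccal_T\to\Ecal(\ell)$.
\end{theorem}

The function $\theta$ does not depend on the distribution of quality or on the decay rate. Three losses have closed forms.

\xhdr{Squared rank} For $\ell(x)=\frac s2(\gamma x)^2$, the ground state is Gaussian, $\Ecal=\gamma\sqrt{sq}$, and $u^*=\sqrt{s/q}\,R$. This is \RQ{} applied to the expected rank. Optimizing the lower bound over $s/q$ gives Eq.~\ref{eq:uncertainty}, where a bar denotes $\limsup_T\EE_T$.

\xhdr{Position over time} For $\ell(x)=s\gamma x$, we have $\psi(x)\propto\mathrm{Ai}\big((s\gamma/2q)^{1/3}x-a_1\big)$ and $\Ecal=a_1(2q)^{1/3}(s\gamma)^{2/3}$. Here $-a_1\approx-1.019$ is the largest zero of $\mathrm{Ai}'$.

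\xhdr{Time outside the top $k$} For $\ell(x)=s\one\{\gamma x>k\}$, let $\beta\in(0,\pi\gamma/2k)$ solve $\beta=\sqrt{s/2q}\,\cos(\beta k/\gamma)$. Then
\[
\Ecal=2q\beta^2,\qquad u^*=2\beta\tan\big(\beta\min\{R,k\}/\gamma\big).
\]

\xhdr{Multiple followers} Suppose that each of finitely many followers $j$ has her own ranking, depth $D_j$ and loss $\ell_j$. Apply the bound in Eq.~\ref{eq:level} below to each $D_j$, with the ground state of $\sum_j\ell_j$, integrate against $d\ell_j$, and add. The total long-run cost is then at least $\Ecal(\sum_j\ell_j)$. This value is attained when all feeds use the same exponential ranking and give each story the same quality, since the $D_j$ then coincide.

\section{A Platform's Problem: Choosing the Ranking}\label{sec:platform}

In this section, we ask how far a platform can move the broadcaster's optimal cost through its choice of ranking. We consider the quadratic loss. After a change of the time unit, the cost equals $\gamma\sqrt{sq}$ times $\frac12\EE_T[D^2+u^2]$. We therefore assign to each ranking the number
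\[
\kappa=\inf_{\text{policies}}\ \liminf_{T\to\infty}\ \tfrac12\,\EE_T\big[D^2+u^2\big],
\]
which equals $1$ for chronological order. We determine its range and all its minimizers (proven in Appendix~\ref{app:range}).

\begin{theorem}\label{thm:range}
\emph{(i)} Every ranking has $1\le\kappa\le\sqrt2$, and the supremum of $\kappa$ over all rankings is $\sqrt2$.

\emph{(ii)} A ranking has $\kappa=1$ if and only if there exist a variable $Z=Z(\xi)$ as in an exponential ranking and lags $e(k)\in[0,\infty)$ such that, for almost every $k>0$ and almost every $(\xi,a)$,
\begin{equation}\label{eq:lag}
X(a)\le k\quad\Longleftrightarrow\quad a>e(k)\ \text{ and }\ \Phi\big(Z+a-e(k)\big)\le k .
\end{equation}
\end{theorem}

Eq.~\ref{eq:lag} says that the stories at depth at most $k$ are those that an exponential ranking had there a time $e(k)$ earlier. It fails, for instance, for the power-law score $Q/(1+a)^b$ with nonconstant $Q>0$. Under that score, the difference between the times that two stories spend at depth at most $k$ grows without bound in $k$.

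The value $\sqrt2$ is the cost of posting at the best constant rate. Constant-rate posting is therefore within a factor $\sqrt2$ of optimal under every ranking. Moreover, a platform can make the gain from any timing strategy arbitrarily small.

\section{From Expected Rank to Observed Rank}\label{sec:observed}

In this section, we turn to the quantity used in~\cite{redqueen,steering}: the number $r(t)$ of stories that are actually above the broadcaster's best story. We write $\Ccal^r_T=\EE_T[\frac s2r^2+\frac q2u^2]$, and \RQ{} means $u(t)=\sqrt{s/q}\,r(t-)$. The law of the competing arrivals does not depend on her policy.

\subsection{Score-Based Rankings of Hawkes Feeds}

Let the competing stories form a stationary Hawkes process with rate $\gamma$, any kernel, and branching ratio $\alpha<1$. The typical rank is $\rho=(\gamma^2q/s)^{1/4}$. When $\rho$ is large, the quadratic case of Theorem~\ref{thm:ground} carries over, uniformly in the ranking (proven in Appendix~\ref{app:hawkes}).

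\begin{theorem}\label{thm:hawkes}
There is a constant $C$, depending only on $\alpha$, such that the following holds for $\rho\ge C$ and $\delta=C\sqrt{(\log\rho)/\rho}$.

\emph{(i)} For every ranking and every policy, $\liminf_T\Ccal^r_T\ge(1-\delta)\gamma\sqrt{sq}$. This includes policies that know all competing stories in advance.

\emph{(ii)} Under every exponential ranking with the standard start, \RQ{} has $\limsup_T\Ccal^r_T\le(1+\delta)\gamma\sqrt{sq}$.
\end{theorem}

\subsection{Reshuffled Feeds}\label{sec:discrete}

A second family of mechanisms gives exact results at any traffic level. In a \emph{reshuffled feed}, the stories form an infinite list. The $i$th arriving story, whoever wrote it, is put on top, and a random permutation $\Pi_i$ is then applied to the positions. The $\Pi_i$ are i.i.d., and $\Pi_i$ is independent of everything before it, including the time and author of story $i$. Their law is arbitrary, provided that old stories leave: for each $k$, the probability $\delta_A$ that the top $k$ still contains an initial story after $A$ arrivals tends to $0$ as $A\to\infty$. We take $r(0)$ to be a finite constant.

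An \emph{insertion feed} is the special case in which the new story is placed below $Z$ others and the old stories keep their order. Here $Z\in\{0,1,\dots\}$ has any law with $\PP(Z=0)>0$. A geometric $Z$ gives Mallows noise around chronological order, and $Z=0$ gives the feed of~\cite{redqueen,steering}.

The discrete counterpart of $G_\mu$ is the sequence defined by
\[
G_0(\mu)=1,\qquad G_j(\mu)+\gamma^{-1}\Lambda_\mu\big(G_j(\mu)\big)=G_{j-1}(\mu).
\]
It plays the same role as before (proven in Appendix~\ref{app:discrete}).

\begin{theorem}\label{thm:discrete}
In \emph{(i)} and \emph{(ii)}, let the competing stories form an $(\mathcal F_t)$-Poisson process of rate $\gamma$.

\emph{(i)} In every reshuffled feed, every policy satisfies $\PP_T(r\ge k)\ge G_k(\mu_T)-o(1)$ for each $k$, and $\liminf_T\Ccal^r_T\ge\gamma\sqrt{sq}$.

\emph{(ii)} In every insertion feed, $\PP_T(r\ge k)=G_k(\mu_T)+o(1)$ whenever $u$ is a nondecreasing function of $r$. Under \RQ, $\Ccal^r_T\to\gamma\sqrt{sq}$.

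\emph{(iii)} In every insertion feed, let the competing stories form an arbitrary counting process $M$ with $\EE M(T)<\infty$, and let $J(r)=\sum_{j<r}1/\PP(Z\le j)$. Then \RQ{} minimizes $T\,\Ccal^r_T+\sqrt{sq}\,\EE J(r(T))$.
\end{theorem}

For $Z=0$, the terminal penalty in (iii) is $\sqrt{sq}\,r$, which matches the linear cost-to-go found in~\cite{steering}. In all insertion feeds, the optimal rule needs no knowledge of the ranking mechanism.

\section{Conclusions}

We determined the trade-off between posting effort and expected rank over all rankings with i.i.d.\ score paths. Chronological order is a best case for the broadcaster, exponential rankings are equally good, and under them a ground state gives the optimal intensity for every nondecreasing loss. For the quadratic loss, we found the exact range of the optimal cost, characterized the best rankings, and transferred the lower bound and the optimality of \RQ{} to the observed rank.

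Several questions remain. When $\kappa>1$, we locate the optimal cost within a factor $\sqrt2$ but do not compute an optimal policy. Our lower bounds assume that the score law, the traffic and the significance $s$ are constant in time, and that the scores of different stories do not interact. It would also be interesting to find the sharp trade-off when several users with different cascade laws are steered together, as in the activity maximization problem of~\cite{steering}.

\appendix

\section{Proof of Lemma~\ref{lem:scan}}\label{app:scan}

Fix $t$. The indicator $\one\{D(v,t)>k\}$ is predictable in $v$, and it drops to zero at the first post with $X_i(t-t_i)\le k$. By Eq.~\ref{eq:comp}, for $v\le t$,
\[
\PP(D(v,t)>k)=\PP(D_0(t)>k)-\int_0^v\EE\big[u(\sigma)\one\{D(\sigma,t)>k\}\big]\,p(t-\sigma,k)\,d\sigma .
\]
Take $v=(t-a)_+$, average over $t\in[0,T]$, and substitute $b=t-\sigma$. The right side becomes $V(a)$. On the left, the times $t\ge a$ contribute $\PP_T(B(a,k))$, and the others contribute between $0$ and $a/T$. \qed

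\section{Proof of Lemma~\ref{lem:dynkin}}\label{app:dynkin}

Between posts, $Y$ grows at unit speed, so $F(Y)$ grows at rate $w(D)$. A post replaces $Y$ by $\min\{Y,Z\}$. Since $\Phi'(z)=\PP(Z<z)$ almost everywhere and $\Phi(-\infty)=0$, the mean decrease of $F(Y)$ at a post is
\[
\int_{-\infty}^Y\PP(Z<z)\,w(\Phi(z))\,dz=\int_0^Dw .
\]
The identity follows from Eq.~\ref{eq:comp} and $F(Y(0))=0$. All terms are integrable because $D\le\Phi(T)$ on $[0,T]$. For the last claim, take expectations in $Y(T)_-\le L+\sum_{t_i<T}((Z_i)_--L)_+$. \qed

\section{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}

\xhdr{Part (i)} Write $\Lambda=\Lambda_{\mu_T}$ and $h=h_T(k)$. By Lemma~\ref{lem:scan} and Eq.~\ref{eq:bathtub},
\[
V'(a)\le p(a,k)\,\Lambda(V(a))\quad\text{a.e.},\qquad V(T)=h .
\]
The function $g(a)=G_{\mu_T}\big(\int_a^Tp(b,k)\,db;h\big)$ satisfies the same relations with equality. Wherever $g>V$, we have $(g-V)'\ge0$, since $\Lambda$ is nondecreasing. So $g(0)>V(0)$ would force $g(T)>V(T)$, which is false. By Eq.~\ref{eq:exposure}, $V(0)\ge g(0)\ge G_{\mu_T}(k;h)$.

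The same monotonicity gives $|G_\mu(k;h)-G_\nu(k;h')|\le|h-h'|+k\|\Lambda_\mu-\Lambda_\nu\|_\infty$, which yields the limit statement.

\xhdr{Part (ii)} Let $G=G_\mu(\cdot\,;1)$ and $\theta=\mu^\downarrow\circ G$. As $\Lambda_\mu$ is Lipschitz and positive on $(0,1]$, the function $G$ is positive and decreases strictly to $0$. Thus $\theta$ is bounded, nondecreasing and eventually positive. If $x$ has density $f=-G'$, then $G(x)$ is uniform, so $\theta(x)$ has law $\mu$. Moreover,
\begin{equation}\label{eq:stationary}
f(z)=\Lambda_\mu(G(z))=\int_z^\infty\theta f .
\end{equation}
Every solution of $f(z)=\int_z^\infty\theta f$ is proportional to $\exp(-\int_0^z\theta)$, so $f$ is the only probability density that solves it.

Let $f_T(z)=\EE_T[u\one\{D>z\}]$. Apply Lemma~\ref{lem:dynkin} with $w=\one_I$ for a Borel set $I\subseteq[0,K]$. Then $F$ is bounded above by a constant depending on $K$, and $F(y)\ge-y_-$. Since $u$ is bounded,
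\[
\PP_T(D\in I)=\int_If_T+o(1),\qquad\text{uniformly in }I\subseteq[0,K].
\]
The $f_T$ are uniformly bounded and nonincreasing. Along a subsequence of any sequence $T\to\infty$, they therefore converge to some $\tilde f$ with $\int\tilde f\le1$, and so $\tilde f(\infty)=0$. The inequality $\theta(z)\PP_T(D>z)\le f_T(z)$ gives tightness. Hence the law of $D$ converges in total variation to the density $\tilde f$, and $\tilde f(z)=\int_z^\infty\theta\tilde f$. By the uniqueness in Eq.~\ref{eq:stationary}, $\tilde f=f$, which proves both claims. \qed

\section{Proof of Theorem~\ref{thm:ground}}\label{app:ground}

\xhdr{The ground state} We have $\theta(0)=0$ and $\psi^2=\exp(-\int_0^x\theta)$. The equation for $\psi$ gives, almost everywhere,
\[
q\theta'=w:=\Ecal-\ell+\tfrac q2\theta^2 .
\]
The function $w\psi^2=(\Ecal-\ell)\psi^2+2q\psi'^2$ is integrable, and $d(w\psi^2)=-\psi^2d\ell$. It is thus monotone with limit $0$, so
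\begin{equation}\label{eq:w}
w(x)\,\psi(x)^2=\int_{[x,\infty)}\psi^2\,d\ell .
\end{equation}
In particular, $\theta$ is nonnegative and nondecreasing, and $\Ecal=w(0)=\int\psi^2d\ell$.

\xhdr{Lower bound} Fix $k$, and abbreviate $m=m(a,k)$, $p=p(a,k)$ and $B=B(a,k)$. Define the defect
\[
d(a,k)=\EE_T\big[(u-\theta(m))_+-(u-\theta(m))\one_B\big]=\EE_T\big[|u-\theta(m)|\,\one_{B\triangle\{u>\theta(m)\}}\big]\ge0 .
\]
Since $\partial_am=-p$ and $V\ge\PP_T(B)$, Lemma~\ref{lem:scan} gives
\[
\frac{d}{da}\,\frac{V}{\psi(m)^2}=\frac{p}{\psi(m)^2}\big(\EE_T[u\one_B]-\theta(m)V\big)\le\frac{p}{\psi(m)^2}\big(\EE_T(u-\theta(m))_+-d(a,k)\big).
\]
As $a$ runs from $0$ to $\infty$, $m$ runs from $k$ to $0$. Integrating,
\begin{equation}\label{eq:level}
\frac{\PP_T(D>k)}{\psi(k)^2}\ge h_T(k)-\int_0^k\frac{\EE_T(u-\theta(y))_+}{\psi(y)^2}\,dy+\int_0^\infty\frac{p\,d(a,k)}{\psi(m)^2}\,da .
\end{equation}
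We may assume $\EE_Tu^2<\infty$. Integrate Eq.~\ref{eq:level} against $\psi(k)^2d\ell(k)$. The left side becomes $\EE_T\ell(D)$. By Eq.~\ref{eq:w}, the subtracted term becomes
\[
\EE_T\int_0^\infty q\,\theta'(y)\,(u-\theta(y))_+\,dy\le\frac q2\,\EE_Tu^2 .
\]
Therefore
\begin{equation}\label{eq:defect}
\Ccal_T\ge\int\psi(k)^2h_T(k)\,d\ell(k)+\iint\frac{\psi(k)^2}{\psi(m)^2}\,p\,d(a,k)\,da\,d\ell(k).
\end{equation}
The first term tends to $\Ecal$, and the second is nonnegative.

\xhdr{Attainment} Apply Lemma~\ref{lem:dynkin} with the function $w$ above, for which $\int_0^Dw=q\theta(D)$. If $u=\theta(D)$, then $w(D)-qu\theta(D)=\Ecal-\ell(D)-\frac q2u^2$. With $C_0=\sup_{[0,\Phi(0)]}w$, we have $F(y)\ge-C_0y_-$. Hence
\[
\Ccal_T=\Ecal-\frac{\EE F(Y(T))}T\le\Ecal+C_0\Big(\frac LT+\eta_L\sqrt{2\Ccal_T/q}\Big).
\]
So $\Ccal_T$ stays bounded. Letting $T\to\infty$ and then $L\to\infty$ gives $\limsup_T\Ccal_T\le\Ecal$. \qed

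\section{Proof of Theorem~\ref{thm:range}}\label{app:range}

Here $\ell(x)=x^2/2$ and $q=1$, so $\theta(x)=x$ and $\Ecal=1$. Theorem~\ref{thm:ground} gives $\kappa\ge1$.

\subsection{The Upper Bound and Its Sharpness}

Let the broadcaster post as a Poisson process of rate $\lambda$ on the whole line. Her posts before time $0$ give an admissible $D_0$, since $\PP(D_0(t)\le k)\le\lambda m(t,k)\to0$. By Eq.~\ref{eq:exposure}, $\PP(D(t)>k)=e^{-\lambda k}$. The cost is $\lambda^{-2}+\lambda^2/2$, whose minimum is $\sqrt2$.

For sharpness, take the score $-X$, where $X(a)=U_{\lfloor a/\eta\rfloor}$ for $a<L$ and $X(a)=a$ for $a\ge L$. The $U_j$ are independent and uniform on $[0,L]$. Then $n(-x)=x$ for $x\ge0$, so $X$ is the depth. Consider any policy and horizon with cost at most $2$, so that $\lambda=\EE_Tu\le2$.

Fix $k<L$ and an integer $K$, and put $c=1-k/L$. Let $\nu(t)$ count the posts $t_i\in(t-L,t)$. Let $P(t)$ be the product of the factors $c^{-1}\one\{X_i(t-t_i)>k\}$ over the first $\min\{K,\nu(t)\}$ of these posts. With $\phi(t)=c^{\nu(t)}\one\{\nu(t)\le K\}$,
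\[
\PP_T(D>k)\ge\EE_T[\phi P]-(1-h_T(k)).
\]
Each post contributes a fresh factor of mean one. Its factors for times $t$ and $t'$ are independent if $|t-t'|\ge\eta$. Hence $\EE P(t)=1$, and $\EE[P(t)P(t')]=1$ for such $t,t'$. Also $0\le P\le c^{-K}$.

Cut $[0,T]$ into blocks of length $\sqrt\eta$. The average of $P-1$ over a full block has second moment at most $2c^{-2K}\sqrt\eta$. Each post causes at most two jumps of $\phi$, so the expected number of blocks on which $\phi$ is not constant is at most $2\lambda T$. Therefore
\[
\big|\EE_T[\phi(P-1)]\big|\le c^{-K}\big(\sqrt2\,\eta^{1/4}+4\sqrt\eta+\sqrt\eta/T\big).
\]
Since $\EE_T\nu\le\lambda L$, the inequalities of Jensen and Markov give $\EE_T\phi\ge c^{\lambda L}-2L/K$.

Given $k_0$ and $\varepsilon$, choose $L$ large, then $K$ large, then $\eta$ small, independently of the policy. We obtain $\PP_T(D>k)\ge e^{-\lambda k}-\varepsilon-o(1)$ for all $k\le k_0$. Thus
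\[
\kappa\ge\min_{0\le\lambda\le2}\Big\{\frac{\lambda^2}2+\int_0^{k_0}ke^{-\lambda k}dk\Big\}-\frac{\varepsilon k_0^2}2 .
\]
The minimum increases to $\sqrt2$ as $k_0\to\infty$. This proves (i).

\subsection{Eq.~\ref{eq:lag} Implies $\kappa=1$}

We consider only those $k$ for which Eq.~\ref{eq:lag} holds. The sets $\{a:X(a)\le k\}$ increase with $k$, so $e(k)$ is nonincreasing. Fix $k_0>\Phi(0)$ and let $D_0(t)=\Phi(t-e(k_0))$. Build $Y$ from the marks $Z_i$ as in Section~\ref{sec:user}, and post with intensity $u=\Phi(Y)$.

Let $t>e(k)$ and suppose that $\Phi(Y(t-e(k)))\le k$. By Eqs.~\ref{eq:lag} and~\ref{eq:comp}, almost surely either some post has $X_i(t-t_i)\le k$, or $\Phi(t-e(k))\le k$. If $k\ge k_0$, the second alternative implies $D_0(t)\le k$, and $D_0(t)\le k$ also holds for $t\le e(k)$. Hence $\PP_T(D>k)\le\PP_T(\Phi(Y)>k)$ for $k\ge k_0$. For $k<k_0$, the exceptional times form a bounded set, so the same inequality holds up to $o(1)$. Integrating against $k\,dk$ gives $\EE_TD^2\le\EE_T\Phi(Y)^2+o(1)$. By Theorem~\ref{thm:ground}, the cost tends to $1$.

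\subsection{$\kappa=1$ Implies Eq.~\ref{eq:lag}}

Choose policies and horizons $T_n\to\infty$ whose costs tend to $1$ and for which $h_{T_n}(k)\to1$ for all $k$. We index the associated quantities by $n$. Let $\Scal=\{(a,k):p(a,k)>0\}$. By Eq.~\ref{eq:defect}, along a subsequence, $d_n\to0$ almost everywhere on $\Scal$. The second moments of $u$ are bounded, so we may also assume that its laws converge to some $\mu$.

Let $\Scal'$ consist of the points of $\Scal$ at which $d_n\to0$ and $m(a,k)$ is not an atom of $\mu$. The map $a\mapsto m(a,k)$ sends the measure $p(a,k)\,da$ to Lebesgue measure on $[0,k]$. Hence almost every $k>0$ is \emph{good}, meaning that the section $\Scal'_k$ has full measure in $\Scal_k$. By the formula for $d$,
\begin{equation}\label{eq:threshold}
\PP_n\big(B(a,k)\,\triangle\,\{u>m(a,k)\}\big)\to0\qquad\text{for }(a,k)\in\Scal' .
\end{equation}

\xhdr{Step 1: the law $\mu$ is half-normal} Let $f(y)=\int_{(y,\infty)}z\,\mu(dz)$. For good $k$ and $a\in\Scal_k'$, pass to the limit in Lemma~\ref{lem:scan} using Eq.~\ref{eq:threshold}. This gives $\mu(y,\infty)=1-\int_0^yf$ at $y=m(a,k)$. Such $y$ are dense in $(0,\infty)$. So $\mu$ has density $f$, and $f(y)=\int_y^\infty zf(z)\,dz$, which means $f(y)\propto e^{-y^2/2}$. Consequently $\Lambda_\mu(v)=O(v\sqrt{\log(1/v)})$ as $v\to0$, and
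\begin{equation}\label{eq:osgood}
\int_{0}^1\frac{dv}{\Lambda_\mu(v)}=\infty .
\end{equation}

\xhdr{Step 2: a nesting property} Let $(a,k),(a',k')\in\Scal'$ satisfy $m(a,k)\le m(a',k')$. We claim that
\begin{equation}\label{eq:nest}
g(\sigma):=\mathsf P\big(X(a+\sigma)\le k,\ X(a'+\sigma)>k'\big)=0\qquad\text{for a.e. }\sigma>0 .
\end{equation}
Write $B_\sigma=B(a+\sigma,k)$, $B'_\sigma=B(a'+\sigma,k')$ and $\Delta_n(\sigma)=\PP_n(B'_\sigma\setminus B_\sigma)$. By Eq.~\ref{eq:threshold}, $\Delta_n(0)\to0$.

For fixed $t$, follow the indicator of $\{D(v,t+a)\le k,\ D(v,t+a')>k'\}$ as $v$ increases. A post at $v=t-\sigma$ switches it on if both depths were above their thresholds and the new mark lies in the event defining $g(\sigma)$. The post switches it off if it was on and $X(a'+\sigma)\le k'$. Apply Eq.~\ref{eq:comp} on $[t-b,t)$ and average over $t$:
\[
\Delta_n(b)+\int_0^bg(\sigma)\,\EE_n\big[u\one_{B_\sigma\cap B'_\sigma}\big]\,d\sigma=\Delta_n(0)+\int_0^bp(a'+\sigma,k')\,\EE_n\big[u\one_{B'_\sigma\setminus B_\sigma}\big]\,d\sigma+o(1).
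\]
The error comes from windows of bounded length at the ends of $[0,T_n]$. It is $O(T_n^{-1/2})$ by the Cauchy--Schwarz inequality.

By Eq.~\ref{eq:bathtub} and the reverse Fatou lemma, $\Delta=\limsup_n\Delta_n$ satisfies $\Delta(b)\le\int_0^b\Lambda_\mu(\Delta(\sigma))\,d\sigma$. Given Eq.~\ref{eq:osgood}, Osgood's lemma forces $\Delta=0$. The integral on the left of the display therefore tends to $0$.

The function $V$ of Lemma~\ref{lem:scan} is nondecreasing, and $\Delta=0$, so
\[
\liminf_n\PP_n(B_\sigma\cap B'_\sigma)=\liminf_n\PP_n(B'_\sigma)\ge\mu\big(m(a',k'),\infty\big)>0 .
\]
Since $\mu$ has no atom at $0$, it follows that $\liminf_n\EE_n[u\one_{B_\sigma\cap B'_\sigma}]>0$. Fatou's lemma now gives Eq.~\ref{eq:nest}.

\xhdr{Step 3: the sets $\{a:X(a)\le k\}$ are intervals} Fix a good $k$, let $e(k)$ be the essential infimum of $\Scal_k$, and let $\eta>0$. The set $\Scal'_k\cap(e(k),e(k)+\eta)$ has positive measure. By Steinhaus' theorem, every small enough $\delta>0$ equals $a-a'$ for two of its points. Since $m(a,k)\le m(a',k)$, Eq.~\ref{eq:nest} gives
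\[
\one\{X(b)\le k\}\le\one\{X(b-\delta)\le k\}\qquad\text{for a.e. }(\xi,b)\text{ with }b>e(k)+\eta .
\]
By Fubini's theorem, for almost every $\xi$ this holds for almost all small $\delta$ and almost all such $b$. So $b\mapsto\one\{X(b)\le k\}$ has a nonpositive distributional derivative on $(e(k)+\eta,\infty)$. Let $\eta\to0$. Up to a null set, $\{a:X(a)\le k\}$ is then an interval $(e(k),e(k)+L_k)$, and $\EE L_k=k$ by Eq.~\ref{eq:exposure}.

\xhdr{Step 4: the lengths come from one variable} Eq.~\ref{eq:nest} now says that any two of the variables $(L_k-a)_+$, with $k$ good, $a\ge0$ and $e(k)+a\in\Scal'_k$, are almost surely ordered. These $a$ are dense in $[0,\operatorname{ess\,sup}L_k]$, so by continuity the same holds for all $a\ge0$. Two such variables with equal means are therefore almost surely equal.

For good $k<k'$, let $\tau(k,k')>0$ be the unique solution of $\EE(L_{k'}-\tau)_+=k$. Then $L_k=(L_{k'}-\tau(k,k'))_+$ almost surely. Uniqueness makes $\tau$ additive, so $\tau(k,k')=\tau(k')-\tau(k)$ for an increasing function $\tau(\cdot)$. Equivalently,
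\[
\tau(k)-L_k=\min\{\tau(k),\ \tau(k')-L_{k'}\}.
\]
Along good $k_j\uparrow\infty$, the variables $\tau(k_j)-L_{k_j}$ thus increase to some $Z\in(-\infty,\infty]$, and $L_k=(\tau(k)-Z)_+$ almost surely for each good $k$. Taking means gives $\Phi(\tau(k))=k$. In particular, $\EE Z_-<\infty$ and $\PP(Z<\infty)>0$. Since $\Phi$ is strictly increasing where it is positive, Eq.~\ref{eq:lag} follows. \qed

\section{Proof of Theorem~\ref{thm:hawkes}}\label{app:hawkes}

All constants depend only on $\alpha$. Fix $t$, and let $K(y)$ count the competing stories with $\gamma X\le y$ at time $t$. By Eq.~\ref{eq:exposure}, $\EE K(y)=y$.

A stationary Hawkes process is a union of i.i.d.\ clusters started at the points of a Poisson process of rate $\gamma_0=(1-\alpha)\gamma$~\cite{hawkesoakes}. The size $N$ of a cluster is the total progeny of a branching process with Poisson$(\alpha)$ offspring, so it has an exponential moment. Let $K^v\le N$ be the contribution to $K(y)$ of a cluster started at time $v$. Given the relative times within the cluster, $\int K^v\,dv$ has mean $Ny/\gamma$. Hence, for small $\eta>0$,
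\[
\log\EE e^{\pm\eta(K(y)-y)}=\gamma_0\int\EE\big[e^{\pm\eta K^v}-1\mp\eta K^v\big]\,dv\le\frac{\eta^2\gamma_0}2\int\EE\big[K^vNe^{\eta N}\big]\,dv\le C_1\eta^2y .
\]
Put $\varepsilon=\sqrt{(\log\rho)/\rho}$ and $\eta=\varepsilon/(2C_1)$. Chernoff's bound gives, for $z\ge0$,
\[
\PP\big(|K(j)-j|>\varepsilon j+z\big)\le2e^{-\eta z-\eta\varepsilon j/2}.
\]
Sum over the integers $j\ge0$ and use that $K$ is monotone. The variable $W=\sup_y(|K(y)-y|-\varepsilon y)_+$ then satisfies $\PP(W>z+2)\le C_2\varepsilon^{-2}e^{-\eta z}$, and so
\[
\|W\|_2\le C_3\varepsilon^{-1}\log(1/\varepsilon)\le C_3\varepsilon\rho .
\]
However ties are broken, $r(t)$ lies between the left limit and the value of $K$ at $R(t)$. Thus $(1-\varepsilon)R-W\le r\le(1+\varepsilon)R+W$ on every path, whatever the dependence between the policy and the feed.

\xhdr{Part (i)} We have $(1-\varepsilon)^2R^2\le(1+\varepsilon)r^2+(1+\varepsilon^{-1})W^2$. Hence $\EE_Tr^2\ge(1-3\varepsilon)\EE_TR^2-C_3^2\varepsilon\rho^2$. Apply Theorem~\ref{thm:ground}, and note that $\gamma\sqrt{sq}=s\rho^2$.

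\xhdr{Part (ii)} Let $x_T^2=\EE_Tr^2$, which is finite because $D\le\Phi(T)$. Under \RQ, $\Ccal^r_T=sx_T^2$ and $rR=\rho^2uD$. Lemma~\ref{lem:dynkin} with $w=1$ gives $\EE_T[uD]\le1+L/T+\eta_L\sqrt{s/q}\,x_T$. Therefore
\[
x_T^2\le(1+\varepsilon)\EE_T[rR]+\EE_T[rW]\le(1+\varepsilon)\rho^2\Big(1+\frac LT+\eta_L\sqrt{s/q}\,x_T\Big)+C_3\varepsilon\rho\,x_T .
\]
So $x_T$ stays bounded. Letting $T\to\infty$ and then $L\to\infty$ gives $\limsup_Tx_T\le(\sqrt{1+\varepsilon}+C_3\varepsilon)\rho$. \qed

\section{Proof of Theorem~\ref{thm:discrete}}\label{app:discrete}

\xhdr{Part (i)} Number all arrivals, including the broadcaster's, and call their times $T_1<T_2<\cdots$, with $T_0=0$. Fix integers $k\ge1$ and $A$. Call $n>A$ \emph{regular} if the top $k$ stories just before arrival $n$ are all among the arrivals $n-A,\dots,n-1$. In that case, denote their indices by $i_0(n)<\dots<i_{k-1}(n)$, and put $i_k(n)=n$. For $0\le j\le k$, define
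\[
w_j(i)=\sum_n\PP\big(n\text{ is regular},\ i_j(n)=i,\ \text{stories }i_0(n),\dots,i_{j-1}(n)\text{ are competing}\ \big|\ \mathcal F_{T_{i-1}}\big).
\]
These events depend only on the permutations and on the authors of the stories before $i$. Conditioning also on the time and author of story $i$ therefore leaves $w_j(i)$ unchanged.

We first show that $w_j(i)\le1$. This is clear for $j=k$. For $j<k$, the event $i_j(n)=i$ requires that story $i$ and exactly $k-1-j$ younger stories be in the top $k$ just before arrival $n$. This requirement depends only on $\Pi_i,\dots,\Pi_{n-1}$, so its conditional probability is a function $f_j(n-i)$. For fixed $n$, the requirements for different $i$ exclude each other. Hence $\sum_af_j(a)\le1$, as needed. Moreover, $w_0(i)=\sum_{a\le A}f_0(a)=1-\delta_A$ for $i\ge A$.

Regard $w_j$ as the predictable process equal to $w_j(i)$ on $(T_{i-1},T_i]$, and let $g_j=\EE_Tw_j$. Consider the regular $n$ for which $T_{i_j(n)}\le T$ and the stories $i_0(n),\dots,i_{j-1}(n)$ are competing. Their expected number is $T\,\EE_T[(\gamma+u)w_j]$. If story $i_j(n)$ is also required to be competing, the expected number is $T\gamma g_j$. At most $A$ regular $n$ have $T_{i_{j-1}(n)}\le T<T_{i_j(n)}$. Thus, by Eq.~\ref{eq:bathtub},
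\[
\gamma g_{j-1}\le\EE_T[(\gamma+u)w_j]+\frac AT\le\gamma g_j+\Lambda_{\mu_T}(g_j)+\frac AT .
\]
We also have $g_k\le\PP_T(r\ge k)$, and $g_0\ge1-\delta_A-A/(\gamma T)$ because $\EE T_A\le A/\gamma$. The inverse of $v\mapsto v+\gamma^{-1}\Lambda_{\mu_T}(v)$ is increasing and $1$-Lipschitz. Induction on $j$ gives
\[
\PP_T(r\ge k)\ge G_k(\mu_T)-\delta_A-\frac{(k+1)A}{\gamma T}.
\]
Taking $A=\lceil\sqrt T\rceil$ proves the first claim.

For the second, take horizons along which $\Ccal^r_T$ tends to its limit inferior, which we may assume finite, and along which $\mu_T\to\mu$. Then $G_k(\mu_T)\to G_k:=G_k(\mu)$. For $U$ uniform on $(0,1)$, put $\tilde u=\mu^\downarrow(U)$ and $\tilde r=\#\{k\ge1:U<G_k\}$. By the first claim and Fatou's lemma,
\[
\liminf_T\Ccal_T^r\ge\EE\Big[\frac s2\tilde r^2+\frac q2\tilde u^2\Big]\ge\sqrt{sq}\;\EE[\tilde u\tilde r].
\]
In particular $G_k\to0$, so $\EE[\tilde u\tilde r]=\sum_{k\ge1}\Lambda_\mu(G_k)=\gamma\sum_{k\ge1}(G_{k-1}-G_k)=\gamma$.

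\xhdr{Part (iii)} Let $p_j=\PP(Z\le j)$. A competing story raises $r$ by one with probability $p_r$, so it raises $J(r)$ by $1$ on average. A post by the broadcaster replaces $r$ by $\min\{r,Z\}$, so it lowers $J(r)$ by $\sum_{j<r}p_j/p_j=r$ on average. The total increase has finite mean $\EE M(T)$ and $J\ge0$, so the total decrease is integrable too. Hence
\[
\EE J(r(T))=J(r(0))+\EE M(T)-T\,\EE_T[ur].
\]
Completing the square,
\begin{equation}\label{eq:square}
T\,\Ccal^r_T+\sqrt{sq}\,\EE J(r(T))=\sqrt{sq}\,\big(J(r(0))+\EE M(T)\big)+\frac T2\,\EE_T\big[(\sqrt s\,r-\sqrt q\,u)^2\big].
\end{equation}
Only the last term depends on the policy, and it vanishes for \RQ.

\xhdr{Part (ii)} The indicator $\one\{r\ge j\}$ switches on at rate $\gamma p_{j-1}\one\{r=j-1\}$ and off at rate $u\,p_{j-1}\one\{r\ge j\}$. Dividing by $p_{j-1}$,
\[
\gamma\,\PP_T(r=j-1)=\EE_T\big[u\one\{r\ge j\}\big]+O(1/T).
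\]
If $u$ is nondecreasing in $r$, the expectation equals $\Lambda_{\mu_T}(\PP_T(r\ge j))$, by the equality case of Eq.~\ref{eq:bathtub}. So the numbers $\PP_T(r\ge j)$ satisfy the recursion for $G_j(\mu_T)$ up to $O(1/T)$, and the first claim follows by induction. Finally, Eq.~\ref{eq:square} gives $\limsup_T\Ccal_T^r\le\gamma\sqrt{sq}$ for \RQ, which matches (i). \qed

\end{document}
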